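# Optimal Constants for On-line Learning and Boosting with Density Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two problems whose parameter is a positive semi-definite $d\times d$ matrix of trace one: on-line prediction with the square loss, and satisfying linear constraints that are revealed one violation at a time. The bounds of Tsuda, Rätsch and Warmuth for the matrix exponentiated gradient update and for DefiniteBoost charge $\log d$ for the size of the parameter set. We show that part of this charge can be avoided, and we determine how much. The optimal number of iterations for accuracy $\varepsilon\in[1/d,1/\log d]$ is $2\varepsilon^{-2}(\log(d\varepsilon)\pm O(\sqrt{\log d}))$. For bounded labels and comparator loss at most $L$, the optimal relative loss is $(1+o(1))\sqrt{8L\log(d/L^{1/4})}$ whenever $\log d\ll L\ll d^4$. For diagonal matrices the two logarithms become $\log(d\varepsilon^2)$ and $\log(d/L^{1/2})$. Thus the matrix and vector problems, whose classical bounds coincide, have different optimal constants.

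## 1. Introduction

Many algorithms for learning a probability vector have a counterpart for *density matrices*, that is, positive semi-definite matrices of trace one. Tsuda et al. (2005) gave two such counterparts. Suppose that all instance and constraint matrices have eigenvalues in $[-1,1]$. Their *matrix exponentiated gradient* (MEG) update incurs at most $\sqrt{8L\log d}+2\log d$ more square loss than any comparator of loss at most $L$. Their *DefiniteBoost* algorithm satisfies a feasible system of linear constraints to accuracy $\varepsilon$ after seeing at most $2\varepsilon^{-2}\log d$ violated constraints. Bounds of this kind underlie the on-line learning of quantum states (Aaronson et al., 2018; Chen et al., 2026). They coincide with the bounds for probability vectors, a phenomenon known as the free matrix lunch (see Koolen et al., 2011).

Later work adapts such bounds to the comparator (Gong et al., 2025) or to structured instances (Bansal and Liu, 2026). Faster rates are possible when all constraints can be evaluated and combined at once (e.g., Nemirovski, 2004), which is a stronger form of access than DefiniteBoost needs. The center of gravity method (Levin, 1965) takes $O(d^2\log(1/\varepsilon))$ iterations, which helps only when $\varepsilon$ is of order $1/d$ or less.

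The closest results show that $\log d$ can shrink in related questions. For vectors, Gerchinovitz and Yu (2014) obtained regret of order $\sqrt{T\log(1+d/\sqrt T)}$ over $T\le d^2$ trials, and Grønlund et al. (2019) reduced a boosted ensemble to $O(\varepsilon^{-2}\log(d\varepsilon^2))$ hypotheses after training. For matrices, Dadush et al. (2022) covered the density matrices by $2^{O(n)}$ relative entropy balls of radius $O(\max\{1,\log(d^2/n)\})$. These results concern orders of magnitude and do not identify optimal constants.

In this paper we improve both bounds of Tsuda et al. and prove matching lower bounds (Theorems 5.2 and 5.3). The leading terms are as follows.

| | Tsuda et al. | Optimal, general matrices | Optimal, diagonal matrices |
|---|---|---|---|
| Iterations | $2\varepsilon^{-2}\log d$ | $2\varepsilon^{-2}\log(d\varepsilon)$ | $2\varepsilon^{-2}\log(d\varepsilon^2)$ |
| Relative loss, labels in $[-1,1]$ | $\sqrt{8L\log d}$ | $\sqrt{8L\log(d/L^{1/4})}$ | $\sqrt{8L\log(d/L^{1/2})}$ |

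For example, let $\varepsilon=d^{-a}$ with $0<a<1$. Then the constant $2$ of DefiniteBoost can be lowered to $2(1-a)$ and no further. For diagonal matrices and $a<1/2$, the optimal constant is $2(1-2a)$.

For on-line learning we run a multiplicative update on a tensor power of the parameter. For linear constraints we use an entropy that charges little for large eigenvalues. This entropy loses curvature, but locally the loss is confined to a small matrix block, which we handle by a volume argument. Both lower bounds come from one construction. Our results concern losses and iteration counts only: an iteration of either new algorithm costs much more than an MEG update.

## 2. Preliminaries

This section fixes notation and introduces the capped entropy.

### 2.1 Matrix Basics

Instance and constraint matrices are real and symmetric. This loses no generality, since only their symmetric parts matter. We write $\mathcal D$ for the set of $d\times d$ density matrices, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$ for the operator, trace and Frobenius norms. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

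We treat two cases together. In the *general case* we set $\nu=1$. In the *diagonal case* all parameter, instance and constraint matrices are diagonal, and we set $\nu=2$.

We use the Golden-Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, and the inequality of Powers and Størmer (1970),
$$\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1\qquad(A,B\succeq0).\tag{2.1}$$
If $f$ is convex, then so is $W\mapsto\operatorname{tr}f(W)$. If $f$ is twice continuously differentiable on $(0,\infty)$ and $W\succ0$ has eigenvalues $\lambda_i$, then in an eigenbasis of $W$,
$$\frac{d^2}{dh^2}\operatorname{tr}f(W+hV)\Big|_{h=0}=\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\,V_{ij}^2 ,\tag{2.2}$$
where the quotient means $f''(\lambda_i)$ when $\lambda_i=\lambda_j$ (see Bhatia, 1997).

A function $F$ is *$\sigma$-strongly convex* on a convex set if, for all $W,W'$ in the set and $p\in[0,1]$,
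$$F(pW+(1-p)W')\le pF(W)+(1-p)F(W')-\tfrac\sigma2p(1-p)\|W-W'\|_1^2 .$$
A minimizer $W_0$ over the set then satisfies
$$F(W)\ge F(W_0)+\tfrac\sigma2\|W-W_0\|_1^2 .\tag{2.3}$$

### 2.2 A Capped von Neumann Entropy

The von Neumann divergence is $\Delta(U,W)=\operatorname{tr}(U\log U-U\log W)$. By the quantum Pinsker inequality $\Delta(U,W)\ge\frac12\|U-W\|_1^2$, the function $\operatorname{tr}(W\log W)$ is $1$-strongly convex on $\mathcal D$. For $U\in\mathcal D$ with eigenvalues $\lambda_i$, define the *capped divergence*
$$\Delta_\tau(U)=\sum_i\lambda_i\log\big(d\min\{\lambda_i,\tau\}\big).$$
It is at most $\Delta(U,I/d)$ and at most $\log(d\tau)$.

Fix $\tau\in[1/d,1]$ and $\gamma\in(0,1]$. Let $f(x)=x\log x$ on $[0,\tau]$, and continue $f$ as a twice continuously differentiable function with
$$f''(x)=\frac{\max\{\tau/x,\gamma\}}{x}\qquad(x\ge\tau).$$
From now on $F(W)=\operatorname{tr}f(W)$.

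**Lemma 2.1** *The function $F$ is $\gamma$-strongly convex on $\mathcal D$, and every $U\in\mathcal D$ satisfies*
$$F(U)-\min_{\mathcal D}F\le\Delta_\tau(U)+2+\gamma\log d .$$

**Proof** The first claim holds because $f(x)-\gamma x\log x$ is convex. By Jensen's inequality, $\min F=F(I/d)=-\log d$. For $\tau<x\le1$, convexity and $f(0)=0$ give
$$\frac{f(x)}x\le f'(1)\le\log\tau+1+\int_\tau^1\Big(\frac\tau{u^2}+\frac\gamma u\Big)du\le\log\tau+2+\gamma\log d .$$
Summing over the eigenvalues of $U$ proves the second claim. ■

We will take $\gamma$ small. The next lemma recovers almost all of the lost curvature locally, once one small block of the matrix is held fixed.

**Lemma 2.2** *Let $W_0\in\mathcal D$, and let $P$ be its spectral projector for the eigenvalues at least $\tau/(4e^2)$, so that $\operatorname{rank}P\le30/\tau$. Let $\rho>0$ and $\omega=8e^{2/\gamma}\sqrt{\rho/\gamma}$. Then $F$ is $(1+\omega)^{-2}$-strongly convex on every segment in $\{W\in\mathcal D:\|W-W_0\|_1<\rho\}$ along which $PWP$ is constant.*

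The proof is in Appendix A.

## 3. On-line Learning

In trial $t$ the learner receives an instance $X_t$, predicts $\hat y_t$, and sees a label $y_t$. Its total loss is $L_A=\sum_t(\hat y_t-y_t)^2$. A comparator $U\in\mathcal D$ has loss $L_U=\sum_t(\operatorname{tr}(UX_t)-y_t)^2$.

We assume that $y_t$ and the eigenvalues of $X_t$ lie in a common interval of length $r$. Tsuda et al. allow arbitrary real labels. Section 5.2 shows that their leading term cannot be improved in that generality.

### 3.1 Motivation of the Update

A probability vector can be approximated by the average of $k$ samples drawn from it. The order of the samples is irrelevant, so describing the average takes about $k\log(d/k)$ nats rather than $k\log d$. This is Maurey's argument, which Gerchinovitz and Yu (2014) used for on-line regression.

For a density matrix, the role of the samples is played by $U^{\otimes k}$, as in Aaronson et al. (2018). An instance $X$ is replaced by
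$$\bar X=\frac1k\sum_{i=1}^kI^{\otimes(i-1)}\otimes X\otimes I^{\otimes(k-i)} .$$
We maintain a positive definite density matrix $\Omega_t$ on $(\mathbb R^d)^{\otimes k}$. The average of its $k$ one-factor partial traces is the matrix $W_t\in\mathcal D$ with $\operatorname{tr}(W_tX)=\operatorname{tr}(\Omega_t\bar X)$ for all $X$. Algorithm 1 updates $\Omega_t$ with a linear factor, in the manner of the Prod algorithm (Cesa-Bianchi et al., 2007).

**Algorithm 1** Tensor power update for the square loss

> Choose $k$, $\Omega_1$ and $\beta\in(0,1/2]$. For $t=1,2,\dots$:
> 1. Receive $X_t$ and predict $\hat y_t=\operatorname{tr}(W_tX_t)$.
> 2. Receive $y_t$ and set $M_t=I+\beta r^{-2}(\hat y_t-y_t)(\hat y_tI-\bar X_t)$.
> 3. Set $\Omega_{t+1}=\exp(\log\Omega_t+\log M_t)/Z_t$, where $Z_t$ makes the trace one.

The eigenvalues of $M_t$ lie in $[1-\beta,1+\beta]$, so the update is well defined.

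### 3.2 Relative Loss Bounds

We first bound the progress in one trial and then choose the initial matrix.

**Lemma 3.1** *For every $U\in\mathcal D$,*
$$\Big(1-\frac{\beta}{4k(1-\beta)}\Big)(\hat y_t-y_t)^2-(\operatorname{tr}(UX_t)-y_t)^2\le\frac{2r^2}\beta\Big(\Delta(U^{\otimes k},\Omega_t)-\Delta(U^{\otimes k},\Omega_{t+1})\Big).$$

**Proof** Rescale so that $r=1$. Put $g=\hat y_t-y_t$ and $v=\hat y_t-\operatorname{tr}(UX_t)$. The Golden-Thompson inequality gives $Z_t\le\operatorname{tr}(\Omega_tM_t)=1$. The difference of divergences is therefore at least $\operatorname{tr}(U^{\otimes k}\log M_t)$. We have
$$\operatorname{tr}\big(U^{\otimes k}(\hat y_tI-\bar X_t)^2\big)=v^2+\frac{\operatorname{tr}(UX_t^2)-\operatorname{tr}(UX_t)^2}k\le v^2+\frac1{4k}.$$
Since $\log(1+z)\ge z-z^2/(2(1-\beta))$ for $|z|\le\beta$,
$$\operatorname{tr}(U^{\otimes k}\log M_t)\ge\beta gv-\frac{\beta^2g^2}{2(1-\beta)}\Big(v^2+\frac1{4k}\Big)\ge\frac\beta2\Big(2gv-v^2-\frac{\beta g^2}{4k(1-\beta)}\Big).$$
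The last step uses $|g|\le1$ and $\beta\le1/2$. Finally, $2gv-v^2=g^2-(\operatorname{tr}(UX_t)-y_t)^2$. ■

The following choice of $\Omega_1$ is a version of the universal state of Hayashi (2009).

**Lemma 3.2** *There is a positive definite density matrix $\Omega_1$ such that, for all $U\in\mathcal D$,*
$$\tfrac1k\Delta(U^{\otimes k},\Omega_1)\le D_k:=1+\log\big(1+d/k^{\nu/2}\big).$$

**Proof** In the general case we use Schur-Weyl duality (Fulton and Harris, 1991, Lecture 6). There is an orthogonal decomposition $(\mathbb C^d)^{\otimes k}=\bigoplus_\mu\mathbb C^{a_\mu}\otimes\mathbb C^{b_\mu}$, indexed by the partitions of $k$ with at most $d$ parts. Every $U^{\otimes k}$ acts on summand $\mu$ as $U_\mu\otimes I$ for some matrix $U_\mu$. The projectors $E_\mu$ onto the summands are real, and $\sum_\mu a_\mu^2=\binom{d^2+k-1}k$.

An eigenvalue of $U^{\otimes k}$ in summand $\mu$ has multiplicity at least $b_\mu$, so it is at most $1/b_\mu$. Put $N=\sum_\mu a_\mu$ and $\Omega_1=N^{-1}\sum_\mu E_\mu/b_\mu$. Then $U^{\otimes k}\preceq N\Omega_1$, and the two matrices commute. Hence $\Delta(U^{\otimes k},\Omega_1)\le\log N$. There are at most $2^k$ partitions, so Cauchy-Schwarz gives
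$$N^2\le2^k\binom{d^2+k-1}k\le\big(2e(1+d^2/k)\big)^k\le e^{2kD_k}.$$

In the diagonal case, group the index sequences that are permutations of each other. There are $N=\binom{d+k-1}k\le e^{kD_k}$ groups, and the diagonal of $U^{\otimes k}$ is constant on each. Let $\Omega_1$ spread mass $1/N$ uniformly over every group. Again $U^{\otimes k}\preceq N\Omega_1$. ■

**Theorem 3.3** *Let $c>0$ and let $k\ge1$ be an integer. Run Algorithm 1 with $\Omega_1$ from Lemma 3.2 and $1/\beta=2+(2+c)/(4kc)$. Then for every $U\in\mathcal D$,*
$$L_A\le\Big(1+\frac c2\Big)\Big(L_U+\Big(\frac12+\frac1c+4k\Big)r^2D_k\Big).$$

**Proof** Sum Lemma 3.1 over the trials. Then apply Lemma 3.2 and the inequality $\beta/(4k(1-\beta))\le c/(2+c)$. ■

When $kc$ is small, this is the bound in Lemma 3.2 of Tsuda et al. to first order, with $D_k$ in place of $\log d$.

## 4. Bregman Projection and *CappedBoost*

We now use the capped entropy to reduce the number of iterations needed to satisfy linear constraints.

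### 4.1 Preliminaries

Consider an unknown finite list of constraints $\operatorname{tr}(WC)\le0$ with $\|C\|\le1$, all satisfied by some $U\in\mathcal D$. For a norm bound $\lambda$, replace $\varepsilon$ by $\varepsilon/\lambda$ throughout.

In iteration $t$ the algorithm proposes $W_t\in\mathcal D$. If some constraint has $\operatorname{tr}(W_tC)\ge\varepsilon$, the algorithm receives an arbitrary such constraint $C_t$. Otherwise it stops. Let $T_\nu(d,\varepsilon)$ be the smallest worst-case number of constraints received by a deterministic algorithm. The analysis of DefiniteBoost (Tsuda et al., 2005, Section 4.4) bounds the number it receives by $2\varepsilon^{-2}\Delta(U,I/d)\le2\varepsilon^{-2}\log d$.

Minimizing $F$ over a convex subset of $\mathcal D$ is a Bregman projection of $I/d$. One could project onto all constraints seen so far, as in totally corrective boosting (Warmuth et al., 2006). By Lemma 2.1, however, this only guarantees progress $\gamma\varepsilon^2/2$ per iteration. We will instead project within each slice on which $PWP$ is constant, and average over the slices.

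### 4.2 Averaged Bregman Projections

Let $\mathcal B\subseteq\mathcal D$ be nonempty, compact and convex. Let $\Pi$ be a linear map such that $\Pi(\mathcal B)$ has dimension $m$. Assume that $\max_{\mathcal B}F-\min_{\mathcal B}F\le\delta$, and that $F$ is $\sigma$-strongly convex on each slice $\mathcal B\cap\Pi^{-1}(x)$, where $0<\sigma\le1$. For $\theta\in(0,1)$, set
$$\kappa=\frac{\theta^2}{\sigma(1-\theta)^2\varepsilon^2},\qquad\mathcal B_t=\{W\in\mathcal B:\operatorname{tr}(WC_i)\le\theta\varepsilon\text{ for all }i<t\}.$$
Let $W_t(x)$ be the unique minimizer of $F$ on $\mathcal B_t\cap\Pi^{-1}(x)$. Let $J_t(x)$ be the minimum value, with $J_t(x)=\infty$ if the slice is empty. We propose
$$W_t=\frac1{Z_t}\int W_t(x)\,e^{-\kappa J_t(x)}dx,\qquad Z_t=\int e^{-\kappa J_t(x)}dx .\tag{4.1}$$
The integrals use Lebesgue measure on the affine hull of $\Pi(\mathcal B)$, or a point mass if $m=0$.

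**Lemma 4.1** *There is an absolute constant $c_0>0$ such that the following holds for $\theta\le c_0\gamma^{3/2}$. If some $W'\in\mathcal B$ has $\operatorname{tr}(W'C_i)\le0$ for all $i\le t$, then $Z_{t+1}>0$ and*
$$t\le\big(1+O(\theta\gamma^{-3/2})\big)\Big(\frac{2\delta}{\sigma\varepsilon^2}+\frac{2m}{\theta^2}\log\frac1{\theta\varepsilon}\Big).$$

The proof is in Appendix B. The first term has the curvature of the slices, and the $m$ remaining directions contribute only an additive cost.

### 4.3 Convergence Speed

CappedBoost applies (4.1) to a sequence of thin level sets of $F$. Its parameters are
$$s=\sqrt{\log d},\qquad\gamma=1/s,\qquad\theta=e^{-s},\qquad\delta=e^{-12s},\qquad\tau=\varepsilon^\nu e^{16s}.$$
We also set $\sigma=(1+\omega)^{-2}$, where $\omega$ is given by Lemma 2.2 with $\rho=2\sqrt{\delta/\gamma}$.

**Algorithm 2** CappedBoost

> If $\tau>1$, run DefiniteBoost. Otherwise let $\mathcal K$ always denote the set of density matrices satisfying all constraints received so far, and repeat the following *phase*.
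> 1. Set $W_0=\operatorname{argmin}_{\mathcal K}F$ and $\mathcal B=\{W\in\mathcal K:F(W)\le F(W_0)+\delta\}$.
> 2. Take $P$ from Lemma 2.2 and set $\Pi(W)=PWP$.
> 3. Keeping $\mathcal B$ and $\Pi$ fixed, propose matrices by (4.1) until $\mathcal K\cap\mathcal B=\emptyset$. Stop altogether if a proposal violates no constraint by $\varepsilon$ or more.

**Theorem 4.2** *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$ and $d^{-1/\nu}\le\varepsilon<1$. If $U\in\mathcal D$ satisfies all constraints, then the number of constraints that CappedBoost receives is at most*
$$\frac2{\varepsilon^2}\Big(\Delta_{\varepsilon^\nu}(U)+18\sqrt{\log d}\Big)\le\frac2{\varepsilon^2}\Big(\log(d\varepsilon^\nu)+18\sqrt{\log d}\Big).$$

**Proof** Note that $\tau\ge1/d$ and $\Delta_\tau(U)\le\Delta_{\varepsilon^\nu}(U)+16s$. If $\tau>1$, then $\Delta_\tau(U)=\Delta(U,I/d)$, and the bound for DefiniteBoost suffices. Assume now that $\tau\le1$.

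Consider one phase. By (2.3), every $W\in\mathcal B$ has $\|W-W_0\|_1\le\sqrt{2\delta/\gamma}<\rho$. Lemma 2.2 therefore makes $F$ $\sigma$-strongly convex on the slices, with $\omega=O(s^{3/4}e^{-s})$. The dimension of $\Pi(\mathcal B)$ is at most $(\operatorname{rank}P)^2$ in the general case and at most $\operatorname{rank}P$ in the diagonal case. Thus
$$m\le(30/\tau)^{2/\nu}\le900\,\varepsilon^{-2}e^{-16s}.$$
Also $\log(1/(\theta\varepsilon))\le s+s^2$, and $\tau\le1$ implies $\delta/\varepsilon^2\ge e^{4s}$. By Lemma 4.1, the number of constraints received in the phase, including the last one, is at most
$$\big(1+O(s^2e^{-s})\big)\frac{2\delta}{\varepsilon^2}.$$

Each completed phase raises $\min_{\mathcal K}F$ by at least $\delta$, and $U$ never leaves $\mathcal K$. By Lemma 2.1, the number of phases is at most
$$1+\frac{\Delta_{\varepsilon^\nu}(U)+17s+2}\delta .$$
Since $\Delta_{\varepsilon^\nu}(U)\le s^2$, the product of the last two bounds is at most $2\varepsilon^{-2}(\Delta_{\varepsilon^\nu}(U)+17s+O(1))$. This proves the claim for large $d$. ■

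### 4.4 Relation to Boosting

In the diagonal case, $W_t$ is a distribution on $d$ labeled examples $(x_i,y_i)$. A weak hypothesis $h$ with values in $[-1,1]$ gives the constraint matrix $\operatorname{diag}(y_ih(x_i))$, and its edge is the violation of that constraint.

Suppose the weak learner always achieves edge $\varepsilon$. By Theorem 4.2, the constraints become infeasible after at most $1+2\varepsilon^{-2}(\log(d\varepsilon^2)+18\sqrt{\log d})$ calls. The minimax theorem then yields a weighted majority that is correct on every example. This bounds the number of calls to the weak learner, whereas Grønlund et al. (2019) bound the number of hypotheses retained.

## 5. Tightness of the Bounds

Both lower bounds follow from a lemma that lets an adversary choose the comparator's predictions one at a time.

**Lemma 5.1** *Let $0<\alpha\le1/20$ and let $n\ge1$ be an integer. Suppose that*
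$$H:=2(1-16\alpha)\Big(\log\frac{\alpha^2d}{6n^{\nu/2}}-\frac3\alpha\Big)>0 .$$
*There is a rule producing matrices $X_t$ with $\|X_t\|\le1$, each depending only on numbers $z_1,\dots,z_{t-1}$, with the following property. If $T\le n$, $|z_t|\le\alpha$ for all $t\le T$, and $\sum_{t\le T}z_t^2\le H$, then some $U\in\mathcal D$ has $\operatorname{tr}(UX_t)=z_t$ for all $t\le T$.*

The proof is in Appendix C. It uses the extreme point argument of Beck and Fiala (1981) and its semi-definite analogue (Pataki, 1998).

### 5.1 Number of Iterations

**Theorem 5.2** *For all sufficiently large $d$ and all $d^{-1/\nu}\le\varepsilon\le1/\log d$,*
$$\Big|\,T_\nu(d,\varepsilon)-\frac{2\log(d\varepsilon^\nu)}{\varepsilon^2}\Big|\le\frac{40\sqrt{\log d}}{\varepsilon^2}.$$

**Proof** The upper bound follows from Theorem 4.2. For the lower bound, put $s=\sqrt{\log d}$. We may assume $\log(d\varepsilon^\nu)>20s$. Apply Lemma 5.1 with $\alpha=1/s$ and $n=\lceil2s^2/\varepsilon^2\rceil$. Then
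$$0<\log(d\varepsilon^\nu)-19s-O(\log s)\le H/2\le s^2 .$$
Given $W_t$, choose $b_t\in\{-1,1\}$ with $b_t\operatorname{tr}(W_tX_t)\ge0$, and set
$$C_t=\varepsilon I+(1-\varepsilon)b_tX_t,\qquad z_t=-\frac{b_t\varepsilon}{1-\varepsilon}.$$
Then $\|C_t\|\le1$, $\operatorname{tr}(W_tC_t)\ge\varepsilon$ and $|z_t|\le\alpha$.

Continue for $T=\lfloor H(1-\varepsilon)^2/\varepsilon^2\rfloor\le n$ iterations. The lemma supplies $U$ with $\operatorname{tr}(UC_t)=0$ for every $t$, so the list $C_1,\dots,C_T$ is feasible. Since $\varepsilon H\le2$, we have $\varepsilon^2T/2\ge H/2-3$. This is at least $\log(d\varepsilon^\nu)-20s$ for large $d$. ■

### 5.2 Relative Loss

Restrict the labels and the eigenvalues of the instances to $[-1,1]$. Let $R_\nu(d,L)$ be the infimum, over all prediction algorithms, of the worst-case value of $L_A-L_U$. The worst case ranges over finite sequences and comparators with $L_U\le L$.

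**Theorem 5.3** *Let $\Lambda=\log(d/L^{\nu/4})$. If $\Lambda\to\infty$ and $L/\log d\to\infty$, then*
$$R_\nu(d,L)=(1+o(1))\sqrt{8L\Lambda}.$$

**Proof** Put $\eta=\sqrt{2\Lambda/L}$, which tends to zero. For the upper bound, use Theorem 3.3 with $r=2$, $c=2\eta$ and $k=\lceil\sqrt L/\Lambda\rceil$. Then $kc\to0$ and $D_k\le\Lambda+O(\log\Lambda)$. Hence
$$L_A-L_U\le\eta L+(1+o(1))\frac{2\Lambda}\eta=(1+o(1))\sqrt{8L\Lambda}.$$

For the lower bound, let $\alpha=\max\{\Lambda^{-1/2},\sqrt\eta\}$, $\ell=\lfloor\alpha/\eta\rfloor$ and $n=\lfloor L/\ell\rfloor$. Then $\alpha\to0$ and $\ell,n\to\infty$. Eventually $n\le2\Lambda\sqrt L$, so Lemma 5.1 applies with $H\ge(2-o(1))\Lambda$.

For $i=1,\dots,n$, present $X_i$ in $\ell$ consecutive trials with independent uniform labels $\pm1$. Let $\xi_i$ be the sum of these labels. Set $z_i=\eta\xi_i$ if this keeps $\sum_{j\le i}z_j^2\le H$, and set $z_i=0$ otherwise. Note that $|z_i|\le\eta\ell\le\alpha$.

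Every algorithm has $\mathbb EL_A\ge n\ell$. The comparator given by the lemma has
$$L_U=n\ell-\sum_i(2z_i\xi_i-\ell z_i^2)\le n\ell-\frac{2-\alpha}\eta\sum_iz_i^2\le L .$$
By construction, $\sum_iz_i^2\ge\min\{\eta^2\sum_i\xi_i^2,\ H-\alpha^2\}$. The sum $\sum_i\xi_i^2$ has mean $n\ell=(1-o(1))L$ and variance at most $2n\ell^2$. Chebyshev's inequality therefore gives $\mathbb E\sum_iz_i^2\ge(2-o(1))\Lambda$. It follows that
$$\mathbb E(L_A-L_U)\ge(4-o(1))\Lambda/\eta=(1-o(1))\sqrt{8L\Lambda}.\qquad■$$

Some restriction on the labels is necessary for an improvement. To see this, take $n=\lceil\log^2d\rceil$ and $\alpha=2/\sqrt{\log d}$, so that $H=(2-o(1))\log d$. In each of $n$ trials, choose the label $\pm\sqrt{L/n}$ with sign opposite to the prediction. Choose $z_t=\pm\sqrt{H/n}$ with the sign of the label. Then $L_A\ge L$ and $L_U=(\sqrt L-\sqrt H)^2$. For $L\gg\log d$, the relative loss is at least $(1-o(1))\sqrt{8L\log d}$.

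## 6. Summary and Discussion

We improved the relative loss bound of MEG and the iteration bound of DefiniteBoost, and showed that the new leading terms are optimal. The iteration bound has a simple interpretation. Entropy has to be paid for only until the solution is confined to a block with about $\varepsilon^{-2}$ free parameters. Such a block has size $\varepsilon^{-2}$ for diagonal matrices and size $\varepsilon^{-1}$ for general matrices, which accounts for the different constants.

The improvement in Theorem 4.2 is asymptotic, and we have not optimized its lower-order term. Theorem 5.2 identifies the leading constant when $\log(d\varepsilon^\nu)\gg\sqrt{\log d}$ and leaves it open for smaller values. Running time is a second open issue. Algorithm 1 uses matrices of size $d^k$, and Algorithm 2 uses exact convex minimization and integration. We do not know whether the optimal constants can be attained at the cost of one matrix exponential per iteration.

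## Appendix A. Proof of Lemma 2.2

Mixing a segment with a small amount of $I/d$ preserves the hypotheses. By continuity, it suffices to treat segments of positive definite matrices. Let $W$ lie on such a segment, and let $V$ be its direction, so that $PVP=0$. We must show that (2.2) is at least $\|V\|_1^2/(1+\omega)^2$.

Work in an eigenbasis of $W$. Let $\phi_{ij}$ be the reciprocal of the quotient in (2.2), and put $|A|_\phi^2=\sum_{i,j}\phi_{ij}A_{ij}^2$. Choose a symmetric $C$ with $\|C\|\le1$ and $\operatorname{tr}(VC)=\|V\|_1$. For every $N$ we have $\operatorname{tr}(VC)=\operatorname{tr}(V(C-PNP))$. By Cauchy-Schwarz, it is enough to find a symmetric $N$ with
$$|C-N|_\phi\le1\qquad\text{and}\qquad|N-PNP|_\phi\le\omega.\tag{A.1}$$

Put $\tau_0=\tau/e^2$. For integers $b\ge0$, let $Q_b$ be the spectral projector of $W$ for the interval $[\tau_0e^{2b/\gamma},\tau_0e^{2(b+1)/\gamma})$. Set
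$$Q=\sum_bQ_b,\qquad N=\sum_{|b-b'|\le1}Q_bCQ_{b'} .$$

*The first inequality.* Suppose $(C-N)_{ij}\ne0$ and $\lambda_i\le\lambda_j$. This entry equals $C_{ij}$, and either $\lambda_i<\tau_0$ or $\lambda_j/\lambda_i>e^{2/\gamma}$. If $\lambda_j\le\tau$, then $\phi_{ij}$ is the logarithmic mean of $\lambda_i$ and $\lambda_j$, which is at most their arithmetic mean. If $\lambda_j>\tau$, then either alternative gives $f'(\lambda_j)-f'(\lambda_i)\ge2$, so $\phi_{ij}\le\lambda_j/2$. Therefore
$$|C-N|_\phi^2\le\sum_{i,j}\frac{\lambda_i+\lambda_j}2C_{ij}^2=\operatorname{tr}(WC^2)\le1 .$$

*The second inequality.* Write $S=W^{1/2}$ and $P^\perp=I-P$. Since $f''(x)\ge\gamma/x$, every pair has $\phi_{ij}\le(\lambda_i+\lambda_j)/(2\gamma)$. For symmetric $A$, this gives
$$|A|_\phi\le\gamma^{-1/2}\|AS\|_F.\tag{A.2}$$

Let $\zeta=\|P^\perp QS\|_F$. Denote the eigenpairs of $W$ by $(\lambda_i,v_i)$ and those of $W_0$ by $(\mu_j,u_j)$. Then
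$$\zeta^2=\sum_{\lambda_i\ge\tau_0,\ \mu_j<\tau_0/4}\lambda_i(v_i^\top u_j)^2\le4\sum_{i,j}(\sqrt{\lambda_i}-\sqrt{\mu_j})^2(v_i^\top u_j)^2=4\|S-W_0^{1/2}\|_F^2\le4\rho,$$
where the last step is (2.1).

The matrix $N$ consists of three block diagonals, and the norm of each is the largest norm of its blocks. Hence $\|N\|\le3$ and $\|S^{-1}NS\|\le3e^{2/\gamma}$. Now write $N-PNP=P^\perp N+PNP^\perp$. Since $N=QNQ$,
$$\|P^\perp NS\|_F=\|P^\perp QS\cdot S^{-1}NS\|_F\le3e^{2/\gamma}\zeta .$$
Splitting $S=QS+(I-Q)S$ gives
$$\|PNP^\perp S\|_F\le3\|QP^\perp S\|_F\le3\big(\zeta+\sqrt{\tau_0}\,\|P^\perp Q\|_F\big)\le6\zeta .$$
These two bounds sum to at most $4e^{2/\gamma}\zeta\le8e^{2/\gamma}\sqrt\rho$. With (A.2), this completes the proof of (A.1). ■

## Appendix B. Proof of Lemma 4.1

The map $x\mapsto W_t(x)$ is measurable. Indeed, it is the pointwise limit, as $j\to\infty$, of the minimizers of $F(W)+j\|\Pi(W)-x\|_F^2$ over $\mathcal B_t$, and these are continuous in $x$.

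*A lower bound on $Z_{t+1}$.* The set $\mathcal B_{t+1}$ contains $(1-\theta\varepsilon)W'+\theta\varepsilon\mathcal B$. Since $F$ varies by at most $\delta$ on $\mathcal B$,
$$Z_{t+1}\ge(\theta\varepsilon)^me^{-\kappa\delta}Z_1>0.\tag{B.1}$$

*The effect of one constraint.* Fix $i\le t$, and let $\mathbb E$ denote expectation under the density $e^{-\kappa J_i}/Z_i$. Put
$$Y(x)=\sqrt{\kappa\sigma}\,\operatorname{tr}\big((W_i(x)-W_i)C_i\big),$$
so that $\mathbb EY=0$. For $W\in\mathcal B_{i+1}$ with $\Pi(W)=x$, we have
$$\|W_i(x)-W\|_1\ge\operatorname{tr}(W_i(x)C_i)-\theta\varepsilon\ge\frac{Y(x)+\theta}{\sqrt{\kappa\sigma}} .$$
Applying (2.3) on the slice gives $\kappa J_{i+1}\ge\kappa J_i+\frac12(Y+\theta)_+^2$, where $z_+=\max\{z,0\}$. Thus
$$Z_{i+1}/Z_i\le\mathbb E\,e^{-(Y+\theta)_+^2/2}.\tag{B.2}$$

*The tails of $Y$.* We adapt an argument of Maurey (1991). It uses the Prékopa-Leindler inequality (see Gardner, 2002): if nonnegative integrable functions on $\mathbb R^m$ satisfy $h(\frac{x+x'}2)^2\ge g_1(x)g_2(x')$ for all $x,x'$, then $(\int h)^2\ge\int g_1\int g_2$.

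Evaluate $F$ at the midpoint of $W_i(x)$ and $W_i(x')$. Since $F$ is $\gamma$-strongly convex and $\sigma\le1$,
$$\frac{\kappa J_i(x)+\kappa J_i(x')}2-\kappa J_i\Big(\frac{x+x'}2\Big)\ge\frac\gamma8\big(Y(x)-Y(x')\big)^2\ge\frac{\sqrt\gamma\,(Y(x)-Y(x'))-1}2 .$$
Take $h=e^{1/2-\kappa J_i}$ and $g_{1,2}=e^{-\kappa J_i\pm\sqrt\gamma Y}$, all set to zero on empty slices. We obtain
$$\mathbb Ee^{\sqrt\gamma Y}\cdot\mathbb Ee^{-\sqrt\gamma Y}\le e .$$
Both factors are at least one by Jensen's inequality, so each is at most $e$. Consequently $\mathbb E|Y+\theta|^3=O(\gamma^{-3/2})$.

*Combining the estimates.* For $\theta\le1/3$ and all real $z$, we claim that
$$1-e^{-z_+^2/2}\ge\theta z-\theta^2/2-\theta^3(1+9|z|^3).\tag{B.3}$$
The right side is negative if $z\le0$ or $z\ge1/(3\theta)$. For $z>0$, the left side is at least $z^2/(2+z^2)$. If $0<z\le3\theta$, the claim follows from $z^2/(2+z^2)\ge\theta z-\theta^2(2+z^2)/4$. If $3\theta\le z\le1/(3\theta)$, then $\theta(2+z^2)\le z$, so the left side is at least $\theta z$. This proves (B.3).

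Substituting $z=Y+\theta$ in (B.3) and using (B.2), we get
$$\log\frac{Z_i}{Z_{i+1}}\ge\frac{\theta^2}2\big(1-O(\theta\gamma^{-3/2})\big).$$
By (B.1), the sum of the left side over $i\le t$ is at most $\kappa\delta+m\log(1/(\theta\varepsilon))$. Inserting the value of $\kappa$ proves the lemma. ■

## Appendix C. Proof of Lemma 5.1

Put $q=6n^{\nu/2}/\alpha^2$. We construct positive definite matrices $U_t\in\mathcal D$ such that
$$\operatorname{tr}(U_tX_i)=z_i\quad(i<t),\qquad S_t:=q^\alpha\operatorname{tr}U_t^{1+\alpha}\le1/5 .$$
Start with $U_1=I/d$. The assumption $H>0$ gives $S_1=(q/d)^\alpha<e^{-3}$.

*Choosing $X_t$.* Obtain $\tilde U$ from $U_t$ by rounding every eigenvalue down to an integer power of $1+\alpha$. Consider the symmetric matrices $X$ (diagonal if $\nu=2$) that commute with $\tilde U$, have $\|X\|\le1$, and satisfy
$$\operatorname{tr}(U_tX)=\operatorname{tr}(\tilde UX)=\operatorname{tr}(U_t^\alpha\tilde UX)=0,\qquad\operatorname{tr}(\tilde UXX_i)=0\quad(i<t).\tag{C.1}$$
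There are at most $3n$ equations. The set is compact and convex, and it contains zero. Let $X_t$ be an extreme point.

For an eigenvalue $u$ of $\tilde U$, let $p_u$ count the eigenvalues in $(-1,1)$ of $X_t$ restricted to the $u$-eigenspace. Any small symmetric perturbation supported on the span of the corresponding eigenvectors preserves commutation and the norm bound. By extremality, no nonzero such perturbation satisfies (C.1). Hence $p_u(p_u+1)/2\le3n$ in the general case. In the diagonal case, diagonal perturbations give $p_u\le3n$. In both cases $p_u\le3n^{\nu/2}$.

The eigenvalues $u>1/q$ contribute at most $S_t$ to $\sum_uup_u$. The remaining ones lie in a geometric progression and contribute at most $3n^{\nu/2}\cdot2/(\alpha q)=\alpha$. Therefore
$$\chi:=\operatorname{tr}(\tilde UX_t^2)\ge\operatorname{tr}\tilde U-\sum_uup_u\ge1-2\alpha-S_t\ge\tfrac12.\tag{C.2}$$

*Choosing $U_{t+1}$.* The matrix $V=\tilde UX_t$ is symmetric, and $-U_t\preceq V\preceq U_t$. Given $z_t$, set
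$$U_{t+1}=U_t+(z_t/\chi)V .$$
This is positive definite because $|z_t/\chi|\le2\alpha$. By (C.1), it has trace one and satisfies $\operatorname{tr}(U_{t+1}X_i)=z_i$ for all $i\le t$.

*Bounding $S_{t+1}$.* Let $g(h)=\operatorname{tr}(U_t+hV)^{1+\alpha}$. By (C.1), $g'(0)=0$. For $|h|\le2\alpha$, the matrix $A=U_t+hV$ lies between $(1-2\alpha)U_t$ and $(1+2\alpha)U_t$. Thus $g(h)\le(1+2\alpha)^2g(0)$, and $V=A^{1/2}GA^{1/2}$ with $\|G\|\le1/(1-2\alpha)$.

For $a,b>0$, the inequality $\sinh(\alpha x)/\sinh x\le\alpha$ gives
$$ab\,\frac{a^\alpha-b^\alpha}{a-b}\le\alpha(ab)^{(1+\alpha)/2}\le\frac\alpha2\big(a^{1+\alpha}+b^{1+\alpha}\big).$$
By (2.2), it follows that $g''(h)\le\alpha(1+\alpha)\|G\|^2g(h)$. Also, (C.2) and $S_t\le1/5$ imply $\chi^2\ge(1-2S_t)(1-7\alpha)$. Taylor's theorem now yields
$$S_{t+1}\le S_t\Big(1+\frac{\alpha z_t^2}{2(1-16\alpha)(1-2S_t)}\Big)\le\frac25 .$$

The function $\psi(x)=\log x-2x$ is concave and increasing on $(0,1/2]$. Hence
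$$\psi(S_{t+1})\le\psi(S_t)+\frac{\alpha z_t^2}{2(1-16\alpha)} .$$
Summing over the steps taken so far gives
$$\psi(S_{t+1})\le-\alpha\log\frac dq+\frac{\alpha H}{2(1-16\alpha)}=-3<\psi(1/5).$$
So $S_{t+1}\le1/5$, which closes the induction. The required matrix is $U=U_{T+1}$. ■
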